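\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BV}{\mathbf{BV}}
\newcommand{\Li}{\mathbf{L}^\infty}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ou}{\overline u}
\newcommand{\oU}{\overline U}
\newcommand{\tu}{\widetilde u}
\newcommand{\tU}{\widetilde U}
\newcommand{\tga}{\widetilde\gamma}
\DeclareMathOperator{\tv}{TV}

\begin{document}

\title{A short proof of the optimality of the entropy solution\\
at a 1--1 junction for monotone initial data}
\author{Claude}
\date{Autonomous unpublished manuscript}
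\maketitle

\begin{abstract}
We study a conservation law with a $\mathbf C^2$, uniformly concave flux on two half-lines joined at a node, where the flux through the node is a control. Ancona, Cesaroni, Coclite and Garavello proved that, for bounded monotone initial data, the entropy solution minimizes the variation of the nodal flux (initial and final jumps included) among the controls that maximize the total flow. We give a short proof of their theorem. The potential of a maximizer touches the Hopf--Lax potential from below at two points, and it suffices to compare one-sided derivatives there. The argument also covers every $\BV$ datum for which the nodal flux of the entropy solution is non-decreasing. It covers a non-increasing nodal flux as well, provided the datum has no downward jump at the node.

\medskip
\noindent\textbf{MSC 2020:} 35L65, 35F21, 90B20.
\end{abstract}

\section{Introduction}

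Let an incoming road $\{x<0\}$ and an outgoing road $\{x>0\}$ meet at the node $x=0$. On each road the density $u$ solves
\begin{equation}\label{cl}
\partial_t u+\partial_x f(u)=0,\qquad u(0,\cdot)=\ou,
\end{equation}
with a uniformly concave flux $f$ of class $\mathbf C^2$ and a bounded datum $\ou$. No mass is lost at the node:
\begin{equation}\label{node}
f(u(t,0^-))=f(u(t,0^+))=\gamma(t)\qquad\text{for a.e. }t\in(0,T).
\end{equation}
No entropy condition is imposed at $x=0$, so $\gamma$ is not determined by $\ou$, and in~\cite{accg18} it is treated as a control. One possible choice is the flux $\tga$ of the entropy solution $\tu$ of~\eqref{cl} on the whole line.

Ancona, Cesaroni, Coclite and Garavello~\cite{accg} study a problem in two stages. One first maximizes $\int_0^T\gamma\,dt$. Among the maximizers, one then minimizes a functional $\F$, which adds to the total variation of $\gamma$ the jumps of the flux at times $0$ and $T$. Their main theorem states that $\tga$ is optimal if $\ou$ is monotone. Their proof, the only one known to us, uses generalized characteristics. After showing that $\tga$ is a maximizer, it takes six further lemmas to identify a final trace of every maximizer and to evaluate $\F(\tga)$. For non-decreasing data it distinguishes five configurations, according to the characteristic that leaves the point where $\ou$ crosses the maximum point of $f$.

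We prove the same theorem (Theorem~\ref{thm:main}) by working with the potential $U$, defined by $\nabla U=(f(u),-u)$. Every potential lies below the potential $\tU$ of the entropy solution, and $U(T,0)=\int_0^T\gamma\,dt$. Hence $\gamma$ is a maximizer exactly when $U$ touches $\tU$ at $(T,0)$, as it always does at $(0,0)$. The first order conditions at these two points give four inequalities between traces, and these suffice to compare $\F(\gamma)$ with $\F(\tga)$.

We therefore never follow a characteristic of a competing solution or use its entropy conditions, and we need no $\BV$ estimate for flux traces. The monotonicity of $\ou$ serves only to make $\tga$ monotone and to fix the sign of the jump of $\ou$ at the node. This gives the extension in Theorem~\ref{thm:ext} at no extra cost.

The tools are classical. We quote the Hopf--Lax formula~\cite{lax,hopf}, the basic regularity of the entropy solution, and the solution of the Riemann problem. Three more known facts are reproved in the form we need: the maximality of the Hopf--Lax function among Lipschitz subsolutions (see~\cite{lions}), the preservation of convexity and concavity~\cite{hopf,be}, and Danskin's formula for the derivative of a minimum~\cite{danskin}.

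In traffic theory $U$ is the cumulative vehicle count~\cite{daganzo}. The work closest to ours in method is that of Cardaliaguet and Souganidis~\cite{cs}. They use this potential for other cost functionals on a 1--1 junction, and note the inequality $U\le\tU$ for flux-limited solutions~\cite[Section~3.2]{cs}. From~\cite{accg} we keep the plan of showing that $\tga$ is monotone and bounding $\F(\gamma)$ through endpoint values, and the observation that the maximizer is unique when $\tga\equiv\max f$. None of the lemmas of~\cite{accg} is used. Our contribution is the contact argument of Lemma~\ref{lem:contact} and its application to $\F$.

Section~\ref{sec:prelim} gives the definitions and the statements. Section~\ref{sec:max} compares the potentials, and Section~\ref{sec:min} solves the minimization problem.

\section{Preliminaries and main results}\label{sec:prelim}

Fix $T>0$ and $\ou\in\Li(\R)$. As in~\cite{accg}, the flux $f\in\mathbf C^2(\R)$ is uniformly concave, that is, $f''\le-c<0$. We denote its maximum point by $\theta$. Monotonicity, one-sided limits and total variation are understood up to null sets.

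For $t>0$ and $y,z\in\R$ set
\[
\oU(y)\doteq-\int_0^y\ou(x)\,dx,\qquad
\Lambda(t,z)\doteq\max_{w\in\R}\,\{tf(w)-zw\}.
\]
The maximum is attained only at $v(t,z)\doteq(f')^{-1}(z/t)$. The function $\Lambda$ is convex, positively homogeneous of degree one, and of class $\mathbf C^1$, with $\nabla\Lambda=(f(v),-v)$.

We recall the classical description of the entropy solution $\tu$ of~\eqref{cl} on $\R$; see~\cite[Sections~3.3--3.4]{evans} and~\cite[Chapters~6 and~11]{daf}, applied to $-\tu$ and the convex flux $p\mapsto-f(-p)$. The solution $\tu$ is bounded and belongs to $\mathbf C([0,T];\mathbf L^1_{\rm loc}(\R))$. For $t>0$, the function $\tu(t,\cdot)$ has locally bounded variation and only upward jumps. Moreover, the Hopf--Lax function
\begin{equation}\label{HL}
\tU(t,x)\doteq\min_{y\in\R}\big\{\oU(y)+\Lambda(t,x-y)\big\},\qquad \tU(0,\cdot)\doteq\oU,
\end{equation}
is Lipschitz continuous on $[0,T]\times\R$, and $\nabla\tU=(f(\tu),-\tu)$ a.e.

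At a minimizer $y$ in~\eqref{HL}, the derivative $|\partial_z\Lambda(t,x-y)|=|v(t,x-y)|$ is at most the Lipschitz constant of $\oU$. Therefore
\begin{equation}\label{cone}
|x-y|\le Kt,\qquad K\doteq\max\big\{|f'(w)|:\ |w|\le\|\ou\|_\infty\big\}.
\end{equation}

\subsection{Admissible controls}

The following definition combines~\cite[Definitions~2.1 and~2.2]{accg}.

\begin{definition}\label{def:adm}
A function $\gamma\in\Li(0,T)$ is an admissible control, written $\gamma\in\U$, if there is a bounded $u\in\mathbf C([0,T];\mathbf L^1_{\rm loc}(\R))$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item On each road, $u$ is a weak solution of~\eqref{cl}. The traces $u(t,0^\pm)$ exist for every $t\in(0,T]$.
\item Condition~\eqref{node} holds.
\item For $t>0$, the function $u(t,\cdot)$ has locally bounded variation and only upward jumps in $\R\setminus\{0\}$.
\item There are $k_1,k_2\in\Li(0,T)$ with $k_1\ge\theta\ge k_2$ such that, for a.e.\ $t$,
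\begin{align*}
u(t,0^-)=k_1(t)\quad&\text{or}\quad\big[\,u(t,0^-)<\theta\ \text{ and }\ f(u(t,0^-))\le f(k_1(t))\,\big],\\
u(t,0^+)=k_2(t)\quad&\text{or}\quad\big[\,u(t,0^+)>\theta\ \text{ and }\ f(u(t,0^+))\le f(k_2(t))\,\big].
\end{align*}
\end{enumerate}
We call $u$ the solution associated with $\gamma$.
\end{definition}

\begin{remark}\label{rem:RH}
Assume (i), and let $\varphi\in\mathbf C^1_c((0,T)\times\R)$. Test the equation with $\varphi(t,x)\eta(x/\varepsilon)$, where $\eta$ is smooth, vanishes near $0$, and equals $1$ outside $(-1,1)$. As $\varepsilon\to0$, dominated convergence gives
\[
\iint\big(u\,\partial_t\varphi+f(u)\,\partial_x\varphi\big)\,dx\,dt
=\int_0^T\big[f(u(t,0^-))-f(u(t,0^+))\big]\varphi(t,0)\,dt.
\]
So the two flux traces agree a.e.\ if and only if $u$ is a weak solution on all of $(0,T)\times\R$. In particular $\tu$ satisfies (i)--(iii) with $\tga\doteq f(\tu(\cdot,0^\pm))$. It satisfies (iv) with $k_1=\max\{\tu(\cdot,0^-),\theta\}$ and $k_2=\min\{\tu(\cdot,0^+),\theta\}$. Thus $\tga\in\U$, with associated solution $\tu$.
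\end{remark}

\subsection{The min-max problem}

The first stage of the problem is settled by the following result, which is~\cite[Theorem~2.1]{accg}. We reprove it in Section~\ref{sec:max}.

\begin{theorem}\label{thm:max}
For every $\ou\in\Li(\R)$ and every $\gamma\in\U$ one has $\int_0^T\gamma\,dt\le\int_0^T\tga\,dt$.
\end{theorem}

The maximizers of bounded variation therefore form the set
\[
\U_{max}\doteq\Big\{\gamma\in\U\cap\BV(0,T):\ \int_0^T\gamma\,dt=\int_0^T\tga\,dt\Big\}.
\]
Now let $\ou\in\BV(\R)$ and put $a_\pm\doteq f(\ou(0^\pm))$. For $\gamma\in\U_{max}$ with associated solution $u$, the functional called $\F_{[0,T]}$ in~\cite{accg} is
\begin{equation}\label{F}
\F(\gamma)\doteq\I(\gamma)+\tv(\gamma)+\E(\gamma).
\end{equation}
Here $\tv$ is the total variation on $(0,T)$, and the initial and final costs are
\begin{gather*}
\I(\gamma)\doteq|a_--\gamma(0^+)|+|a_+-\gamma(0^+)|,\\
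\E(\gamma)\doteq\E_-(\gamma)+\E_+(\gamma),\qquad
\E_\pm(\gamma)\doteq|f(u(T,0^\pm))-\gamma(T^-)|.
\end{gather*}
We also write $\U^M_{max}\doteq\{\gamma\in\U_{max}:\F(\gamma)\le M\}$.

\subsection{Main results}

The next statement is the main theorem of~\cite{accg} (Theorem~2.3 there, made up of Theorems~5.1 and~5.2).

\begin{theorem}\label{thm:main}
Let $\ou\in\Li(\R)$ be monotone. Then $\tga\in\U_{max}$ and, for every $M\ge\F(\tga)$,
\[
\min_{\gamma\in\U_{max}}\F(\gamma)=\min_{\gamma\in\U^M_{max}}\F(\gamma)=\F(\tga).
\]
\end{theorem}

We obtain it as a special case of the following result.

\begin{theorem}\label{thm:ext}
The conclusion of Theorem~\ref{thm:main} holds for every $\ou\in\BV(\R)$ such that either
\begin{enumerate}[label=(\alph*)]
\item $\tga$ is non-increasing on $(0,T)$ and $\ou(0^-)\le\ou(0^+)$, or
\item $\tga$ is non-decreasing on $(0,T)$.
\end{enumerate}
\end{theorem}

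Indeed, a bounded monotone datum has bounded variation. It satisfies (a) if it is non-decreasing (Lemma~\ref{lem:concave}), and (b) if it is non-increasing (Lemma~\ref{lem:convex}).

\section{The entropy solution has the largest potential}\label{sec:max}

\begin{lemma}\label{lem:pot}
Let $\gamma\in\U$, with associated solution $u$, and define its potential by
\begin{equation}\label{pot}
U(t,x)\doteq\int_0^t\gamma(s)\,ds-\int_0^xu(t,y)\,dy,\qquad(t,x)\in[0,T]\times\R.
\end{equation}
Then $U\le\tU$. The potential of $\tga$ is $\tU$.
\end{lemma}

\begin{proof}
By Remark~\ref{rem:RH}, the bounded field $(f(u),-u)$ is curl free in $(0,T)\times\R$. It is thus the gradient of a unique Lipschitz function $V$ with $V(0,0)=0$. We check that $V=U$. The identity $V(t,x)-V(t,0)=-\int_0^xu(t,y)\,dy$ holds for a.e.\ $t$, hence for all $t$ by continuity. For a.e.\ $x$ we also have $V(t,x)-V(0,x)=\int_0^tf(u(s,x))\,ds$. Averaging over $x\in(0,\varepsilon)$ and letting $\varepsilon\to0$ gives $V(t,0)=\int_0^t\gamma\,ds$. So $V=U$, and in particular $U=\tU$ when $u=\tu$.

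Now fix $t\in(0,T]$ and $z\in\R$. By the definition of $\Lambda$,
\[
(t,z)\cdot\nabla U=tf(u)-zu\le\Lambda(t,z)\qquad\text{a.e. in }(0,T)\times\R.
\]
Integrating along the segment from $(0,y)$ to $(t,y+z)$ gives $U(t,y+z)\le\oU(y)+\Lambda(t,z)$. This holds for a.e.\ $y$ by Fubini's theorem, and then for all $y$ by continuity. In view of~\eqref{HL}, it means that $U\le\tU$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
By Lemma~\ref{lem:pot}, $\int_0^T\gamma\,dt=U(T,0)\le\tU(T,0)=\int_0^T\tga\,dt$.
\end{proof}

\section{The entropy solution has the least variation in the monotone case}\label{sec:min}

Under either hypothesis of Theorem~\ref{thm:ext}, the control $\tga$ is bounded and monotone, so it belongs to $\U_{max}$. It remains to show that $\F(\gamma)\ge\F(\tga)$ for all $\gamma\in\U_{max}$.

Two lemmas serve both cases. In them we assume only that $\ou$ and $\tga$ have bounded variation, and we write
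\[
\ell\doteq\tu(T,0^-),\qquad r\doteq\tu(T,0^+).
\]
The first lemma reads the endpoint values of the entropy solution from~\eqref{HL}.

\begin{lemma}\label{lem:ends}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item One has $\tga(0^+)\in\{a_-,a_+,f(\theta)\}$. If $\ou(0^-)\le\ou(0^+)$, then $\tga(0^+)=\min\{a_-,a_+\}$.
\item There is a nonempty compact set $A\subset\R$ such that
\[
\ell=\min A,\qquad r=\max A,\qquad\tga(T^-)=\max_Af.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $y=tz$ in~\eqref{HL}. By~\eqref{cone} and Lemma~\ref{lem:pot},
\[
\frac1t\int_0^t\tga\,ds=\min_{|z|\le K}\Big\{-\int_0^z\ou(tx)\,dx+\Lambda(1,-z)\Big\}.
\]
As $t\to0^+$, the expression in braces converges, uniformly for $|z|\le K$, to the same expression for the Riemann datum with states $\ou(0^-)$, $\ou(0^+)$. Hence $\tga(0^+)$ is the constant flux at $x=0$ of the solution of this Riemann problem, that is, the Godunov flux. If $\ou(0^-)\le\ou(0^+)$, that solution is a constant, or a shock whose speed has the sign of $a_+-a_-$, so the flux is $\min\{a_-,a_+\}$. Otherwise it is a centered rarefaction, whose value at $x=0$ is $\ou(0^-)$, $\ou(0^+)$ or $\theta$.

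(ii) We use Danskin's argument. Let $Y$ be the compact set of minimizers in~\eqref{HL} at $(T,0)$, and let $A\doteq\{v(T,-y):y\in Y\}$. Fix a direction $(\tau,\xi)$ with $\tau\le0$. For small $h>0$, choose a minimizer $y_h$ at $(T+h\tau,h\xi)$, and set
\[
D_h(y)\doteq\frac{\Lambda(T+h\tau,h\xi-y)-\Lambda(T,-y)}{h}.
\]
By~\eqref{HL},
\[
D_h(y_h)\le\frac{\tU(T+h\tau,h\xi)-\tU(T,0)}{h}\le D_h(y)\qquad\text{for all }y\in Y.
\]
As $h\to0^+$, we have $D_h(y)\to(\tau,\xi)\cdot\nabla\Lambda(T,-y)$ locally uniformly in $y$. The points $y_h$ are bounded by~\eqref{cone}, and by continuity their cluster points lie in $Y$. Therefore
\[
\lim_{h\to0^+}\frac{\tU(T+h\tau,h\xi)-\tU(T,0)}{h}=\min_{w\in A}\,\{\tau f(w)-\xi w\}.
\]
By~\eqref{pot}, in the directions $(0,-1)$, $(0,1)$ and $(-1,0)$ this limit equals $\ell$, $-r$ and $-\tga(T^-)$, respectively.
\end{proof}

The second lemma is the key step. A maximizer can end with a larger flux than $\tga$, but it then pays at least the difference in its final cost.

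\begin{lemma}\label{lem:contact}
Every $\gamma\in\U_{max}$ satisfies
\begin{equation}\label{delta}
\delta_0\doteq\tga(0^+)-\gamma(0^+)\ge0,\qquad
\delta_T\doteq\gamma(T^-)-\tga(T^-)\ge0,
\end{equation}
and
\begin{equation}\label{final}
\E(\gamma)\ge\E(\tga)+\delta_T.
\end{equation}
\end{lemma}

\begin{proof}
The function $\tU-U$ is nonnegative by Lemma~\ref{lem:pot}, and it vanishes at $(0,0)$ and at $(T,0)$. Evaluate it at $(h,0)$, $(T-h,0)$, $(T,-h)$ and $(T,h)$ by means of~\eqref{pot}, divide by $h$, and let $h\to0^+$. The first two points give~\eqref{delta}, and the other two give
\begin{equation}\label{traces}
u(T,0^-)\le\ell,\qquad u(T,0^+)\ge r.
\end{equation}

We combine this with Lemma~\ref{lem:ends}(ii). If $\ell\le\theta$, then $f(u(T,0^-))\le f(\ell)\le\tga(T^-)$, because $f$ increases on $(-\infty,\theta]$ and $\ell\in A$. Hence
\[
\E_-(\gamma)\ge\gamma(T^-)-f(\ell)=\E_-(\tga)+\delta_T.
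\]
If $\ell>\theta$, then $f$ decreases on $A$. So $\tga(T^-)=f(\ell)$, and $\E_-(\gamma)\ge0=\E_-(\tga)$.

In the same way, $\E_+(\gamma)\ge\E_+(\tga)+\delta_T$ if $r\ge\theta$, and $\E_+(\gamma)\ge0=\E_+(\tga)$ if $r<\theta$. Since $\ell\le r$, at least one of the conditions $\ell\le\theta$, $r\ge\theta$ holds. Adding the bounds for $\E_-$ and $\E_+$ gives~\eqref{final}.
\end{proof}

\subsection{Non-decreasing data and non-increasing flux}

\begin{lemma}\label{lem:concave}
If $\ou$ is non-decreasing, then $\tga$ is non-increasing.
\end{lemma}

\begin{proof}
Here $\oU$ is concave. So $\tU(t,0)=\min_{z\in\R}\{\oU(tz)+t\Lambda(1,-z)\}$ is a minimum of concave functions of $t$, and is itself concave. Its derivative is $\tga$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}, case (a)]
Let $\gamma\in\U_{max}$. By~\eqref{delta} and Lemma~\ref{lem:ends}(i) we have $\gamma(0^+)\le\tga(0^+)=\min\{a_-,a_+\}$, so
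\[
\I(\gamma)=\I(\tga)+2\delta_0.
\]
Since $\tga$ is non-increasing,
\[
\tv(\gamma)\ge\gamma(0^+)-\gamma(T^-)=\tv(\tga)-\delta_0-\delta_T.
\]
Adding these two relations to~\eqref{final} gives $\F(\gamma)\ge\F(\tga)+\delta_0\ge\F(\tga)$.
\end{proof}

\subsection{Non-increasing data and non-decreasing flux}

\begin{lemma}\label{lem:convex}
If $\ou$ is non-increasing, then $\tga$ is non-decreasing.
\end{lemma}

\begin{proof}
Here $\oU$ is convex, so $\oU(y)+\Lambda(t,-y)$ is jointly convex in $(t,y)$. Its minimum over $y$, which is $\tU(t,0)$, is therefore convex in $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}, case (b)]
Let $\gamma\in\U_{max}$. Lemma~\ref{lem:contact} gives $\E(\gamma)\ge\E(\tga)$ and
\[
\tv(\gamma)\ge\gamma(T^-)-\gamma(0^+)\ge\tga(T^-)-\tga(0^+)=\tv(\tga).
\]
It remains to compare the initial costs. If $\tga(0^+)\in\{a_-,a_+\}$, then $\I(\tga)=|a_--a_+|\le\I(\gamma)$ by the triangle inequality. Otherwise $\tga(0^+)=f(\theta)=\max f$ by Lemma~\ref{lem:ends}(i), and monotonicity forces $\tga\equiv f(\theta)$. Then $\gamma\le\tga$ and the two controls have the same integral. So they agree a.e., and $\I(\gamma)=\I(\tga)$.
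\end{proof}

This completes the proof of Theorems~\ref{thm:ext} and~\ref{thm:main}.

\begin{remark}
The condition $\ou(0^-)\le\ou(0^+)$ cannot be dropped from Theorem~\ref{thm:ext}(a), as a variant of~\cite[Example~4.1]{accg} shows. Take $f(u)=u(6-u)$, $T=3$ and $\ou=2\chi_{(-5,0)}$. The entropy solution has a shock of speed $4$ that starts at $x=-5$, and $\tga=8\chi_{(0,5/4)}$ is non-increasing.

We build a competitor. On $x<0$, let a second shock, with left state $2$, right state $5$ and speed $-1$, leave the node at $t=0$. The two shocks merge at $(t,x)=(1,-1)$ into a shock of speed $1$, which reaches the node at $t=2$. On $x>0$, take the restriction of the entropy solution with datum $\chi_{(-10,0)}$. Both flux traces equal $\gamma=5\chi_{(0,2)}$, which has the same integral as $\tga$. So $\gamma\in\U_{max}$, with $k_1=5$ and $k_2=\chi_{(0,2)}$. Both solutions vanish near $(T,0)$, and~\eqref{F} gives $\F(\gamma)=8+5<8+8=\F(\tga)$.
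\end{remark}

\end{document}
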